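# Certifying Distributional Fairness with General $f$-Divergences: A Dichotomy in Time, Queries and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional fairness certificate bounds the loss of a model on every distribution that is close to the training distribution and has equal base rates across groups. Existing certificates are specific to the Hellinger distance, and the cost of a tight certificate with many groups and labels has been unknown. We classify all $f$-divergences with finite $f(0)$ and show that the cost is governed by whether the divergence is *bounded*.

Let there be $S$ groups, $C$ labels and $N=SC$ subpopulations. For every bounded divergence and every fixed accuracy, we compute a tight certificate in near-linear time. If the subpopulation sizes are known, the number of model queries is independent of $S$ and $C$. If they are unknown, $\Theta(N/\log N)$ samples are necessary and sufficient. For every unbounded divergence all three guarantees fail, the first under a standard complexity assumption and the other two unconditionally. For $S\ge C$, the sample complexity is $SC^2$ for $\chi^2$ and $Se^{\Theta(C)}$ for Kullback–Leibler, up to logarithmic factors.

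## 1 Introduction

Models are often trained on data in which the label is correlated with a sensitive attribute. Kang, Li, Weber, Liu, Zhang and Li [12] proposed to certify such a model by its worst-case loss over all nearby *fair* distributions, under which the two are independent. They considered *sensitive shifting*, where only the sizes of subpopulations change, and *general shifting*, where everything may change.

Their work leaves open how far this approach can go. It treats the Hellinger distance and poses other distances as future work. Its general shifting certificate is not tight and solves a number of programs exponential in $S+C$. Its sensitive shifting program is exact, but we show that it is NP-hard to solve. Both certificates need accurate statistics for every subpopulation, which are unavailable when groups are intersections of many attributes.

We ask for which distances a tight certificate is affordable, in computation and in data. The table gives the answer for fixed radius and accuracy and $S\ge C$. Upper bounds hold for all radii and accuracies, and lower bounds for suitable constant ones.

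| Divergence | Time | Model queries | Samples |
|---|---|---|---|
| Any bounded one (Hellinger, total variation, Jensen–Shannon) | $O(N\log N)$ | $O(1)$ | $\Theta(N/\log N)$ |
| $\chi^2$ | not polynomial* | unbounded | $SC^2$, up to logarithms |
| Kullback–Leibler (KL) | not polynomial* | unbounded | $Se^{\Theta(C)}$, up to logarithms |

\*Under Assumption 1 below.

The dividing line comes from the fairness constraint. A fair distribution that uses a group and a label must also use their common subpopulation. An unbounded divergence can charge arbitrarily much for this, so one rare subpopulation can exclude a whole group. A bounded divergence cannot, and we show that the certificate is then determined by a constant number of random groups and labels.

**Technical Contributions.**

1. For every bounded divergence and both kinds of shifting, we give a near-linear time approximation scheme for the tight certificate (Theorem 2).
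2. We certify a black-box model with a number of queries independent of the numbers of groups and labels (Theorem 3).
3. We show that the sample complexity is $\Theta(N/\log N)$, so most subpopulations need never be observed (Theorem 4).
4. We prove that every unbounded divergence loses all three properties. Under a doubling condition, we also give nearly matching bounds on its sample complexity (Theorems 5 and 6).

**Related Work.** The closest work is [12], which builds on the black-box bound of Weber et al. [20]. Other fairness guarantees under shift appear in [5, 8, 18], and query-efficient auditing on a fixed distribution in [22].

Without the fairness constraint, the worst-case loss over an $f$-divergence ball is a convex program [4]. Li [15] shows that its sample complexity is independent of the data distribution, for both bounded and unbounded divergences as defined here. Kharitenko et al. [13] give convex relaxations for product distributions in Wasserstein balls. Finding the nearest product distribution is related to low-rank approximation [3], which involves no loss and assumes the whole table is known.

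Our methods draw on three areas. Sampling rows and columns is the method of dense property testing [1, 9]. Logarithmic savings through polynomial approximation, and lower bounds through moment matching, come from the estimation of additive or symmetric functionals [10, 11, 19, 21]. The certificate is neither additive nor symmetric in the subpopulations. Our hardness proofs use Khot's quasi-random PCP [14], the balancing idea of Ambühl et al. [2], and the induced matching argument of Fischer et al. [7].

## 2 Certified Fairness Based on $f$-Divergences

**Notations.** The label $Y$ takes values in $[C]$ and the sensitive attribute $X_s$ in $[S]$, where $S,C\ge2$ and $N=SC$. The subpopulation, or *cell*, $(s,y)$ is the nonempty set of points with $X_s=s$ and $Y=y$. We fix a model and write $\ell\in[0,1]$ for its loss.

Under the training distribution $\mathcal P$, a cell has mass $p_{s,y}$, conditional distribution $\mathcal P_{s,y}$ (specified also when $p_{s,y}=0$), and mean loss $E_{s,y}$. The supremum of the loss on the cell is $M_{s,y}$.

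**Definition 1 (Fair Distribution [12]).** A distribution $\mathcal Q$ is *fair* if its cell masses are $k_sr_y$ for some probability vectors $k$ and $r$.

**Definition 2 ($f$-Divergence).** Let $f:[0,\infty)\to\mathbb R$ be continuous and convex, with $f(1)=0$, and not affine on any neighborhood of $1$. Put $f'(\infty)=\lim_{t\to\infty}f(t)/t$ and
$$D_f(\mathcal Q\|\mathcal P)=\int f\Big(\frac{d\mathcal Q_{\rm ac}}{d\mathcal P}\Big)d\mathcal P+f'(\infty)\,\|\mathcal Q_{\rm sing}\|,$$
where $\mathcal Q_{\rm ac}$ and $\mathcal Q_{\rm sing}$ are the absolutely continuous and singular parts of $\mathcal Q$. The divergence is *bounded* if $f'(\infty)<\infty$.

The non-affinity condition says that $D_f=0$ only when $\mathcal Q=\mathcal P$. The squared Hellinger distance has $f(t)=1-\sqrt t$.

### 2.1 Tight Certified Fairness

**Problem 1 (General Shifting).** Bound
$$V(\rho)=\sup\{\mathbb E_{\mathcal Q}\ell:\ \mathcal Q\text{ fair},\ D_f(\mathcal Q\|\mathcal P)\le\rho\},\qquad\sup\emptyset=-\infty.$$

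**Problem 2 (Sensitive Shifting).** Bound the same supremum, restricted to mixtures $\mathcal Q=\sum_{s,y}k_sr_y\mathcal P_{s,y}$.

**Definition 3 (Tight Certificate).** For $\varepsilon\in(0,1)$, a value $\bar\ell\in[-\infty,\infty)$ is an *$\varepsilon$-tight certificate* if
$$V(\rho)\le\bar\ell\le V(\rho+\varepsilon)+\varepsilon.$$

*Remark.* Slack in the radius is needed because $V$ jumps where the problem becomes feasible, and finite data cannot locate the jump exactly. Certifiers may be randomized and must succeed with probability $2/3$. The median of $O(\log(1/\delta))$ runs succeeds with probability $1-\delta$.

We consider three kinds of access.

- **Table access.** The input lists each $p_{s,y}$, together with $E_{s,y}$ for Problem 2, or with $M_{s,y}$ and the cell's loss histogram for Problem 1.
- **Query access.** The $p_{s,y}$ are known. A query names a cell of positive mass and returns the loss on a fresh draw from $\mathcal P_{s,y}$.
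- **Sample access.** The certifier sees only i.i.d. triples $(X_s,Y,\ell)$ from $\mathcal P$.

Query and sample access refer to Problem 1 with $M_{s,y}=1$. This is the black-box convention of [12, 20], since observations cannot rule out maximal loss on unseen inputs. The certificate remains a valid upper bound for smaller $M_{s,y}$. For unbounded divergences, $M_{s,y}$ plays no role.

**Assumption 1.** For some $\sigma>0$, SAT has no randomized algorithm running in time $2^{n^\sigma}$.

This follows from the randomized Exponential Time Hypothesis. Theorems 2–6 together give our main result.

**Theorem 1 (Dichotomy).** *For every $f$ as in Definition 2, the following are equivalent. Constants may depend on $f,\rho,\varepsilon$.*

*(a) $D_f$ is bounded.*

*(b) For all $\rho,\varepsilon$, an $\varepsilon$-tight certificate can be obtained from $O(1)$ queries.*

*(c) For all $\rho,\varepsilon$, it can be obtained from $O(N/\log N)$ samples.*

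*Under Assumption 1, and for either kind of shifting, they are also equivalent to:*

*(d) For all $\rho,\varepsilon$, it can be computed from the table in randomized polynomial time.*

## 3 Fairness Certification Framework for Bounded Divergences

Adding a multiple of $t-1$ to $f$ does not change $D_f$. After doing so and rescaling, we may write $f=1-\psi$, where $\psi$ is concave and nondecreasing, $\psi(0)=0$, $\psi(1)=1$, and $\psi(t)/t\to0$. Since $\psi(t)\ge\min\{t,1\}$, the divergence is at most the total variation distance. We may therefore assume $\rho\le1$.

Let $K$ be the least positive integer with
$$\psi(1/K)\le\varepsilon/8\qquad\text{and}\qquad\psi(K)/K\le\varepsilon/8.$$
Always $K\ge8/\varepsilon$. For total variation $K=O(1/\varepsilon)$, and for Hellinger $K=O(1/\varepsilon^2)$.

### 3.1 Core Idea: Subpopulation Sampling

Put $\tilde\psi(t)=\min\{\psi(t),Kt,\psi(K)\}$ and $\tau=1-\rho-\varepsilon/4$, with the convention $0\cdot\tilde\psi(q/0)=0$. For sensitive shifting, define
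$$e_{s,y}=E_{s,y},\qquad\gamma_{s,y}(q,\lambda)=\lambda p_{s,y}\tilde\psi(q/p_{s,y}).$$
For general shifting, first round the loss up to a multiple of $1/K$. Let $p_{s,y,j}$ be the mass of the points in cell $(s,y)$ with loss $j/K$. Define $e_{s,y}=M_{s,y}$ and
$$\gamma_{s,y}(q,\lambda)=\max_{q_j\ge0,\ \sum_jq_j\le q}\ \sum_{j=0}^K\Big[\lambda p_{s,y,j}\tilde\psi\Big(\frac{q_j}{p_{s,y,j}}\Big)-\Big(M_{s,y}-\frac jK\Big)_+q_j\Big].$$
Replacing the distance constraint by a penalty leads to
$$W=\max_{k,r}\ \min_{\lambda\in[0,K]}\Big\{\sum_{s,y}\big[k_sr_ye_{s,y}+\gamma_{s,y}(k_sr_y,\lambda)\big]-\lambda\tau\Big\}.\tag{1}$$

We cannot sample (1) directly, because the maximizer may put most of its mass on very rare groups. However, a bounded divergence charges almost the same for that mass wherever it lies. We can therefore collect it on a single group $s^*$ and a single label $y^*$. We call $o=(s^*,y^*)$ the *anchor*.

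Fix distributions $a$ on $[S]$ and $b$ on $[C]$ with
$$\mathcal P(X_s=s)\le4a_s,\qquad\mathcal P(Y=y)\le4b_y.\tag{2}$$
For $a_sb_y>0$, reweighting factors $x,z\in[0,K^4]$, and multipliers $\omega=(\lambda,\alpha,\beta)\in[0,K]\times[0,3K^6]^2$, define
$$\begin{aligned}F^o_{s,y}(x,z;\omega)={}&xz\,e_{s,y}+(1-x)z\,e_{s^*,y}+x(1-z)\,e_{s,y^*}+(1-x)(1-z)\,e_{s^*,y^*}\\&+\frac{\gamma_{s,y}(a_sb_yxz,\lambda)}{a_sb_y}-\lambda\tau-\alpha(x-1)-\beta(z-1).\end{aligned}$$
Keeping these payoffs fixed, define for distributions $a'\ll a$ and $b'\ll b$
$$\mathrm{val}^o(a',b')=\max_{(x_s),(z_y)}\ \min_\omega\ \mathbb E_{s\sim a',\,y\sim b'}\,F^o_{s,y}(x_s,z_y;\omega).$$

**Lemma 1.** *(i) Any estimate of $W$ with error at most $3/K$ yields an $\varepsilon$-tight certificate.*

*(ii) $W-1/K\le\max_o\mathrm{val}^o(a,b)\le W$.*

**Lemma 2.** *Let $\eta,\delta\in(0,1/2)$. There is $m=\mathrm{poly}(K/\eta)\log(1/\delta)$ such that the empirical distributions $\hat a,\hat b$ of $m$ independent draws from each of $a,b$ satisfy, for each fixed $o$,*
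$$\Pr\big[\,|\mathrm{val}^o(\hat a,\hat b)-\mathrm{val}^o(a,b)|>\eta\,\big]\le\delta.$$

The proofs are in Appendices C.1 and C.2.

### 3.2 Certified Fairness with Sensitive and General Shifting

**Theorem 2.** *Let $D_f$ be bounded. For Problems 1 and 2, an $\varepsilon$-tight certificate can be computed with $2^{\mathrm{poly}(K)}N\log N$ arithmetic operations and evaluations of $f$, after one pass over the table.*

*Proof sketch.* For each anchor we solve a sampled game of size $\mathrm{poly}(K)$ by grid search. See Appendix C.3. ∎

The dependence on $1/\varepsilon$ cannot be polynomial in general.

**Proposition 1.** *For Problem 2 with the Hellinger distance and $\rho$ part of the input, computing a $(4N)^{-6}$-tight certificate is NP-hard, even when all cells have equal mass.*

*Remark.* Theorem 2 of [12] describes its program for this problem as convex. That program is exact and has a convex feasible region, but its objective $\sum k_sr_yE_{s,y}$ is bilinear. Proposition 1, proved in Appendix C.4, rules out an efficiently solvable reformulation unless P = NP.

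### 3.3 Certified Fairness with Few Model Queries

**Theorem 3.** *Let $D_f$ be bounded. An $\varepsilon$-tight certificate can be obtained from $\mathrm{poly}(K)$ non-adaptive queries, for all $S$ and $C$.*

*Proof sketch.* When $M_{s,y}=1$, the payoffs do not depend on the anchor. Only the $m^2$ sampled cells need to be queried. See Appendix C.3. ∎

**Implications.** The query points do not depend on the model. By a union bound, $\mathrm{poly}(K)\log(|\mathcal H|/\delta)$ points certify every model in a finite class $\mathcal H$ with probability $1-\delta$. The model $\hat h$ with the smallest certificate then satisfies $V_{\hat h}(\rho)\le\min_{h\in\mathcal H}V_h(\rho+\varepsilon)+\varepsilon$.

### 3.4 Optimal Finite Sampling

**Theorem 4.** *Let $D_f$ be bounded. An $\varepsilon$-tight certificate can be obtained from $\mathrm{poly}(K)\,N/\log N$ samples. Conversely, there are $\rho,\varepsilon>0$ depending only on $f$ for which $\Omega(N/\log N)$ samples are necessary, for all $S,C\ge2$.*

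*Proof sketch.* A sampled game depends on $\mathrm{poly}(K)$ probabilities, which are typically too small to estimate. We attach signed weights to noisy guesses so that, in expectation, they behave like accurate guesses. The weights inflate the variance by a small power of $N$, and averaging over many games on disjoint groups removes it. The lower bound embeds a support estimation problem. See Appendix D. ∎

## 4 Limits of Fairness Certification for Unbounded Divergences

Now let $f'(\infty)=\infty$. Subtracting a tangent at $1$, we may assume $f\ge0$. In all hard instances of this section the problem is feasible.

**Theorem 5.** *Let $D_f$ be unbounded. Each statement below holds for some $\rho,\varepsilon>0$.*

*(i) Under Assumption 1, no randomized polynomial-time algorithm distinguishes $V(\rho)=1$ from $V(\rho+\varepsilon)=0$, for either kind of shifting.*

*(ii) For infinitely many $S=C$, an $\varepsilon$-tight certificate requires $\Omega(\log N/\log\log N)$ queries.*

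The sample complexity is described by the inverse growth function, which also appears in [15]:
$$T_f(u)=\min\{t\ge1:\ f(t)\ge ut\}.$$
It tends to infinity with $u$. It is $\Theta(e^u)$ for KL and $\Theta(1+u)$ for $\chi^2$.

**Theorem 6.** *Let $D_f$ be unbounded and, by symmetry, let $S\ge C$.*

*(i) There are $\rho,\varepsilon,c,C_0>0$ such that for $C\ge C_0$, distinguishing $V(\rho)=1$ from $V(\rho+\varepsilon)=0$ requires*
$$\Omega\big(N\,T_f(cC)/\log N\big)\ \text{ samples}.$$

*(ii) Suppose $f(2t)\le c_f(1+f(t))$ for all $t$, as holds for KL and $\chi^2$. For all $\rho,\varepsilon$ there is $c'$ such that an $\varepsilon$-tight certificate can be obtained from*
$$O\big(N\,T_f(c'C)\log N\big)\ \text{ samples}.$$

*Proof sketch.* A fair distribution at finite divergence lives on a rectangle of cells of positive mass. This turns certification into a biclique problem and gives Theorem 5. For Theorem 6, one cell per group carries only a $1/C$ fraction of a uniform $\mathcal Q$. Such cells may be under-represented in $\mathcal P$ by a factor $T_f(cC)$, but they may not be empty, and the certifier must tell these cases apart. See Appendix E. ∎

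## 5 Conclusion

Tight distributional fairness certificates scale to many groups and labels exactly when the divergence is bounded. This supports the choice of the Hellinger distance in [12], and it explains why the framework cannot be carried over to KL or $\chi^2$ at comparable cost. Our polynomials in $K$ are large, and practical versions of the algorithms remain to be found. We also leave open the logarithmic gaps in Theorem 6, divergences with $f(0)=\infty$ such as reverse KL, and Wasserstein distances.

## References

[1] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.

[2] C. Ambühl, M. Mastrolilli, O. Svensson. Inapproximability results for maximum edge biclique, minimum linear arrangement, and sparsest cut. *SIAM J. Comput.*, 2011.

[3] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

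[4] A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 2013.

[5] Y. Chen, R. Raab, J. Wang, Y. Liu. Fairness transferability subject to bounded distribution shift. *NeurIPS*, 2022.

[6] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[7] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[8] S. Giguere et al. Fairness guarantees under demographic shift. *ICLR*, 2022.

[9] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[10] Y. Han, J. Jiao, T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.

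[11] Y. Hao, A. Orlitsky. Data amplification: instance-optimal property estimation. *ICML*, 2020.

[12] M. Kang, L. Li, M. Weber, Y. Liu, C. Zhang, B. Li. Certifying some distributional fairness with subpopulation decomposition. *NeurIPS*, 2022.

[13] A. Kharitenko, M. Fochesato, A. Tsiamis, N. Schmid, J. Lygeros. Distributionally robust optimization over Wasserstein balls with i.i.d. structure. arXiv:2503.23543.

[14] S. Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM J. Comput.*, 2006.

[15] Y. Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855.

[16] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

[17] R. Peeters. The maximum edge biclique problem is NP-complete. *Discrete Appl. Math.*, 2003.

[18] G. Taturyan, C. Laclau, S. Clémençon. A comprehensive view of fairness through distributional stability. arXiv:2609.37061.

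[19] G. Valiant, P. Valiant. Estimating the unseen. *STOC*, 2011.

[20] M. Weber, L. Li, B. Wang, Z. Zhao, B. Li, C. Zhang. Certifying out-of-domain generalization for blackbox functions. *ICML*, 2022.

[21] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[22] T. Yan, C. Zhang. Active fairness auditing. *ICML*, 2022.

# Appendices

## A Broader Impact

Our results tell an auditor which notions of shift permit a tight certificate from limited data. The certified quantity is the average loss on fair distributions. A small value does not guarantee that each individual, or each very small group, is treated well.

## B Omitted Background

**Fact 1 (Rademacher averages [16]).** Consider classes of functions bounded in absolute value by $\Lambda$, and $m$ i.i.d. points. With probability $1-\delta$, all empirical means in a class are within $2\,\mathrm{Rad}+\Lambda\sqrt{2\log(2/\delta)/m}$ of their expectations, where $\mathrm{Rad}$ is the Rademacher average of the class. A class of $J$ functions has $\mathrm{Rad}\le\Lambda\sqrt{2\log J/m}$. The class of pointwise maxima of functions from several classes has Rademacher average at most the sum of theirs.

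**Fact 2 (Moment matching; see [21]).** Let $\mathcal E$ be the error of best uniform approximation of a continuous function $g$ by polynomials of degree $d$ on a compact interval. There are probability measures $\nu,\nu'$ on that interval with equal moments up to order $d$ and $\int g\,d\nu-\int g\,d\nu'=2\mathcal E$.

**Fact 3 (Quasi-random PCP [14]; see also [2]).** For every $\sigma>0$ there are an integer $d$, constants $0<\alpha<\beta\le1$, and a randomized reduction running in time $2^{O(n^\sigma)}$ that maps a SAT instance of size $n$ to a set $\Pi$ and a multiset $\mathcal T$ of $d$-tuples from $\Pi$ such that:

- Each coordinate of a random tuple is uniform on $\Pi$.
- If the instance is satisfiable, some half of $\Pi$ contains at least a $\beta$ fraction of the tuples.
- Otherwise, every half of $\Pi$ contains at most an $\alpha$ fraction.

**Fact 4 (Induced matchings [7]).** There is $c\in(0,1)$ such that, for infinitely many $n$, some bipartite graph with $n$ vertices per side has its edges partitioned into $t=n^{\Omega(1/\log\log n)}$ induced matchings of size $\lceil cn\rceil$.

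## C Proofs of Main Results for Bounded Divergences

The function $\tilde\psi$ is concave and nondecreasing, with $0\le\tilde\psi(t)\le K\min\{t,1\}$. Hence $(q,p)\mapsto p\tilde\psi(q/p)$ is concave, nondecreasing and $K$-Lipschitz in each variable. This gives the following properties.

- **(P1)** We have $0\le\gamma_{s,y}(q,\lambda)\le K^2\min\{q,p_{s,y}\}$. In $q$, the function is concave, nondecreasing and $K^2$-Lipschitz. In $\lambda$, it is convex and $Kq$-Lipschitz.
- **(P2)** The payoff $F^o_{s,y}$ is concave in $x$, concave in $z$, and convex in $\omega$. After its five variables are rescaled to $[0,1]$, it is bounded by $\Lambda$ and $\Lambda$-Lipschitz in the sup norm. Here $\Lambda=\mathrm{poly}(K)$ does not depend on the cell masses.
- **(P3)** In general shifting, $\gamma_{s,y}$ is homogeneous of degree one in $(q,(p_{s,y,j})_j)$ and $K^2$-Lipschitz in $(p_{s,y,j})_j$ for the $\ell_1$ norm. So $F^o_{s,y}$ depends on the masses only through $w_{s,y,j}=p_{s,y,j}/(a_sb_y)$, and it is $K^2$-Lipschitz in this vector.

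### C.1 Proof of Lemma 1

**(i)** For all $t\ge0$ we have $\psi(t)-Kt\le\psi(1/K)$ and $\psi(t)-\psi(K)\le t\psi(K)/K$. Thus $0\le\psi(t)-\tilde\psi(t)\le\varepsilon(1+t)/8$. Writing $A(\mathcal Q)=\int\tilde\psi(d\mathcal Q_{\rm ac}/d\mathcal P)\,d\mathcal P$, we get
$$1-D_f(\mathcal Q\|\mathcal P)-\varepsilon/4\ \le\ A(\mathcal Q)\ \le\ 1-D_f(\mathcal Q\|\mathcal P).\tag{3}$$
We claim that
$$W=\sup_{\mathcal Q}\big\{\mathbb E_{\mathcal Q}\ell-K(\tau-A(\mathcal Q))_+\big\},\tag{4}$$
where $\mathcal Q$ ranges over the fair distributions allowed by the kind of shifting, and $\ell$ is rounded in general shifting. The penalty term equals $\min_{\lambda\in[0,K]}\lambda(A(\mathcal Q)-\tau)$, so (4) is immediate for sensitive shifting.

For general shifting, fix $k,r$. The distributions with cell masses $k_sr_y$ form a convex set on which $A$ is concave. By Ky Fan's minimax theorem we may exchange $\sup_{\mathcal Q}$ and $\min_\lambda$. The supremum then splits over cells.

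Consider a measure of mass $q$ on cell $(s,y)$ whose absolutely continuous part gives mass $q_j$ to loss level $j$. It contributes at most $qM_{s,y}-\sum_j(M_{s,y}-j/K)_+q_j$ to the loss. By Jensen's inequality it contributes at most $\sum_jp_{s,y,j}\tilde\psi(q_j/p_{s,y,j})$ to $A$. Conversely, take the density constant on each level and put the remaining mass on a point of loss $M_{s,y}$. This achieves at least these values, since $\tilde\psi$ is nondecreasing. This proves (4).

Given $|\hat W-W|\le3/K$, output $\bar\ell=\hat W+3/K$ if this is nonnegative, and $-\infty$ otherwise. By (3), a distribution feasible at radius $\rho$ pays no penalty in (4). So if one exists, then $0\le V(\rho)\le W\le\bar\ell$.

If $\bar\ell\ge0$, then $W\ge-6/K>-1$. Near-optimal distributions in (4) therefore have $A\ge\tau-2/K$, and so $D_f\le\rho+\varepsilon$ by (3). Allowing for rounding, $W\le V(\rho+\varepsilon)+1/K$. Hence $\bar\ell\le V(\rho+\varepsilon)+7/K\le V(\rho+\varepsilon)+\varepsilon$.

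**(ii)** Without its last two terms, $F^o_{s,y}$ is $3K^6$-Lipschitz in $x$ and in $z$. If $\mathbb E_ax=1+t>1$, dividing $x$ by $1+t$ moves it by $t$ in $L^1(a)$ and removes a penalty of $3K^6t$. The same holds for $z$. So in $\mathrm{val}^o(a,b)$ we may impose $\mathbb E_ax\le1$ and $\mathbb E_bz\le1$, and drop $\alpha,\beta$.

For such $x,z$, define probability vectors
$$k_s=a_sx_s+(1-\mathbb E_ax)\mathbf 1[s=s^*],\qquad r_y=b_yz_y+(1-\mathbb E_bz)\mathbf 1[y=y^*].$$
The first four terms of $F^o$ average to $\sum k_sr_ye_{s,y}$. Since $k_sr_y\ge a_sb_yx_sz_y$ and $\gamma$ is nondecreasing, $\mathrm{val}^o(a,b)\le W$.

Conversely, let $k,r$ be optimal in (1). On the supports of $a$ and $b$, put $x_s=\min\{k_s/a_s,K^4\}$ and $z_y=\min\{r_y/b_y,K^4\}$. The truncated groups have $a$-mass at most $K^{-4}$, so by (2) they have $\mathcal P$-mass at most $4K^{-4}$. The same holds for labels. By (P1), the sum of the $\gamma$ terms drops by at most $8K^{-2}\le1/K$, for every $\lambda$.

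Finally, $\sum k_sr_ye_{s,y}$ is linear in $k$. So the leftover mass $(k_s-a_sx_s)_s$ can be moved to one group $s^*$ without decreasing it. The leftover label mass can then be moved to one label $y^*$. This anchor has $\mathrm{val}^o(a,b)\ge W-1/K$. ∎

### C.2 Proof of Lemma 2

Drop $o$ and rescale the variables as in (P2). For a vector $z$, put
$$u_{z,\omega}(s)=\max_{x\in[0,1]}\mathbb E_{y\sim b}F_{s,y}(x,z_y;\omega).$$
For fixed $z$ the game is concave in $(x_s)$ and convex in $\omega$. The minimax theorem gives, for every $a'$,
$$\mathrm{val}(a',b)=\max_z\min_\omega\mathbb E_{s\sim a'}u_{z,\omega}(s).$$
Hence
$$|\mathrm{val}(\hat a,b)-\mathrm{val}(a,b)|\le\sup_{z,\omega}\big|\mathbb E_{\hat a}u_{z,\omega}-\mathbb E_au_{z,\omega}\big|.\tag{5}$$
Restrict $x$, each $z_y$, and each coordinate of $\omega$ to a uniform grid of $J=\lceil8\Lambda/\eta\rceil$ points. This changes the right side of (5) by at most $\eta/4$.

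Fix a grid value $x$ and consider the functions $s\mapsto\mathbb E_yF_{s,y}(x,z_y;\omega)$. A supremum of averages is at most the average of the suprema. So their Rademacher average is at most the mean, over $y$, of the Rademacher averages of the classes $\{s\mapsto F_{s,y}(x,z_y;\omega)\}$. Each of these has at most $J^4$ members.

Taking the maximum over the $J$ values of $x$, Fact 1 bounds the Rademacher average of the discretized $u_{z,\omega}$ by $J\Lambda\sqrt{8\log J/m}$. For a suitable $m=O((\Lambda/\eta)^5\log(1/\delta))$, (5) is therefore at most $\eta/2$ with probability $1-\delta/2$. Now condition on $\hat a$ and repeat the argument with groups and labels exchanged. ∎

### C.3 Proofs of Theorems 2 and 3

Let $a,b$ be the marginals of $\mathcal P$. By Lemma 1 it suffices to estimate $\max_o\mathrm{val}^o(a,b)$ within $2/K$. A sampled game has at most $2m+3$ variables, and each payoff is a Lipschitz maximization over at most $K+1$ more. Grid search solves it to accuracy $1/\mathrm{poly}(K)$ in $2^{\mathrm{poly}(K)}$ operations.

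*Theorem 2.* For each of the $N$ anchors, apply Lemma 2 with $\eta=1/(2K)$ and $\delta=1/4$, and solve the sampled game within $1/(2K)$. Take the median of $O(\log N)$ repetitions. With probability $0.9$, all $N$ medians have error at most $1/K$. Their maximum is the required estimate. ∎

*Theorem 3.* Since $e\equiv1$, the first four terms of $F^o$ sum to $1$, so the anchor is irrelevant. Apply Lemma 2 with $\eta=1/(2K)$ and $\delta=1/10$. Query each sampled cell of positive mass $n_0$ times. Let $\hat w_{s,y}$ be its empirical loss histogram multiplied by $p_{s,y}/(a_sb_y)$. Then
$$\mathbb E\|\hat w_{s,y}-w_{s,y}\|_1\le\frac{p_{s,y}}{a_sb_y}\sqrt{\frac{K+1}{n_0}}.$$
The ratio $p_{s,y}/(a_sb_y)$ has mean $1$ over a random cell. By (P3) and Markov's inequality, $n_0=O(K^7)$ ensures that using $\hat w$ changes the sampled value by at most $1/(2K)$ with probability $9/10$. Solve the resulting game within $1/K$. ∎

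### C.4 Proof of Proposition 1

Deciding whether a bipartite graph on $[S]\times[C]$ has a biclique with at least $\kappa$ edges is NP-complete [17]. Let $p_{s,y}=1/N$, let $E$ be the adjacency matrix, and let $\varepsilon=(4N)^{-6}$. Let $\rho$ be $1-\sqrt{\kappa/N}$, rounded up by at most $\varepsilon$. If the biclique exists, the uniform distribution on it shows that $V(\rho)=1$.

Suppose it does not exist, and let $\sum k_sr_yE_{s,y}\ge1-2\varepsilon$. The sets $\{s:k_s>\sqrt{2\varepsilon}\}$ and $\{y:r_y>\sqrt{2\varepsilon}\}$ form a biclique, and the mass outside it is at most $N\sqrt{2\varepsilon}$. By Cauchy–Schwarz,
$$\sum_{s,y}\sqrt{k_sr_y/N}\le\sqrt{(\kappa-1)/N}+\big(N\sqrt{2\varepsilon}\big)^{1/2}\le\sqrt{\kappa/N}-\frac1{2N}+\frac1{4N}<1-\rho-\varepsilon.$$
So $V(\rho+\varepsilon)\le1-2\varepsilon$, and every $\varepsilon$-tight certificate is below $1$. ∎

## D Proofs for Finite Sampling

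### D.1 Weighted Guesses

Write $\|\cdot\|$ for the total variation norm of a signed measure.

**Lemma 3.** *Let $\eta\in(0,1)$, let $d\ge\eta^{-3}$ be an integer, and let $n\ge8000N/(\eta^4d)$. From two independent $\mathrm{Poi}(nu)$ counts, with $u\ge0$ unknown, one can generate a weight $\xi\in\mathbb R$ and a guess $\tilde u\ge0$ such that:*

*(i) $\mathbb E\xi^2\le e^{7d}$.*

*(ii) The signed measure $\kappa(\cdot)=\mathbb E[\xi\mathbf 1\{\tilde u\in\cdot\}]$ satisfies $\|\kappa-\pi\|\le\eta$ for some probability measure $\pi$ on*
$$I_u=\{v\ge0:|v-u|\le\eta(u+1/N)\}.$$

*Proof.* Let $x=nu$ and $L=100d$, and call the counts $X,X'$. Let $T_j$ be the Chebyshev polynomial. Replacing each $x^i$ in $T_j(1-2x/L)$ by the falling factorial $(X)_i$ gives an unbiased estimator $\hat T_j$. The absolute values of the coefficients of $T_j(1-2t)$ sum to $T_j(3)\le6^j$. Also
$$\mathbb E(X)_i^2=\sum_l\binom il^2l!\,x^{2i-l}\le(x+i)^{2i}.$$
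So for $j\le d$ we have $\|\hat T_j\|_{L^2}\le6^d(1+x/L)^d\le6^de^{x/100}$.

Draw $v$ uniformly from $[0,\pi]$ and put
$$\xi_0=1+2\sum_{j=1}^{d-1}(1-j/d)\,\hat T_j\cos jv.$$
Then $\mathbb E\xi_0^2\le d^236^de^{x/50}\le e^{5d+x/50}$. Output
$$(\xi,\tilde u)=\begin{cases}\big(\xi_0,\ L\sin^2(v/2)/n\big)&\text{if }X'\le L/2,\\(1,\ X/n)&\text{otherwise.}\end{cases}$$

*Case $x>L$.* The first branch has probability at most $e^{-x/8}$. It therefore contributes at most $e^{5d+x/50-x/8}\le e^{-5d}$ to each of $\mathbb E\xi^2$ and $\mathbb E|\xi|$. This gives (i), and shows that $\kappa$ is within $2e^{-5d}\le\eta/2$ of the law of $X/n$. By Chebyshev's inequality, that law gives $I_u$ mass at least $1-\eta/4$. Conditioning it on $I_u$ proves (ii).

*Case $x\le L$.* Claim (i) is immediate. Write $x=L\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, so that $\mathbb E\hat T_j=\cos j\theta$. Then $\mathbb E[\xi_0\mid v]/\pi=\varphi(v-\theta)+\varphi(v+\theta)$, where
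$$\varphi(t)=\frac{\sin^2(dt/2)}{2\pi d\sin^2(t/2)}$$
is the Fejér probability density on $[-\pi,\pi]$. So the weighted law of $n\tilde u$ in the first branch is the law of $\tilde x=L\sin^2((\theta+U)/2)$ with $U\sim\varphi$. In particular, $\kappa$ is a probability measure.

Since $\Pr[|U|>t]\le\pi/(dt)$, with probability at least $1-\eta/4$ we have $|\sqrt{\tilde x}-\sqrt x|\le\zeta:=20\pi/(\eta\sqrt d)$. On this event,
$$|\tilde x-x|\le2\zeta\sqrt x+\zeta^2\le\eta x+2\zeta^2/\eta\le\eta(x+n/N).$$
For the second branch, $\Pr[X'>L/2,\ |X-x|>\eta x]\le4/(\eta^2L)\le\eta/4$. This is Chebyshev's inequality, applied to $X'$ if $x\le L/4$ and to $X$ otherwise. Hence $\kappa(I_u)\ge1-\eta/2$, and conditioning on $I_u$ proves (ii). ∎

### D.2 Proof of the Upper Bound in Theorem 4

Here $e\equiv1$, so we omit the anchor. By symmetry assume $S\ge C$.

**Small tables.** By (1) and (P3), $W$ is $K^2$-Lipschitz in $(p_{s,y,j})$ for the $\ell_1$ norm. With $O(K^7N)$ samples, the empirical table has its $W$ within $1/K$ of the true one with probability $0.9$. The algorithm of Theorem 2 estimates the empirical $W$ within $2/K$, which suffices by Lemma 1(i). This proves the claim when $\log N\le\mathrm{poly}(K)$. From now on, $\log N$ exceeds a sufficiently large polynomial in $K$.

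**Step 1: splitting heavy groups.** Following [6], draw $n_0=\lceil\sqrt N\rceil\le S$ samples. If group $s$ is seen $c_s$ times, split it into $1+c_s$ equal parts, and assign its later samples to uniformly random parts. This leaves $W$ unchanged: by concavity and homogeneity of $\gamma$, spreading $k_s$ evenly over the parts is optimal for every $\lambda$.

There are now at most $2S$ groups. Let $a$ be their true, unknown marginal. If $s$ has mass $p$, then $\mathbb E[1/(1+c_s)]\le1/(n_0p)$. So $\mathbb E\|a\|_2^2\le1/n_0$, and $\|a\|_2^2\le100/\sqrt N$ with probability $0.99$.

**Step 2: reference for the labels.** Let $b$ be the average of the uniform distribution and the empirical label distribution of $O(C\log C)$ samples. Then $b_y\ge1/(2C)$. By Chernoff bounds for the labels of mass at least $1/C$, (2) holds with probability $0.99$. We condition on the success of both steps.

**Step 3: trials.** Choose $m=\mathrm{poly}(K)$ in Lemma 2 so that $G=\mathrm{val}(\hat a,\hat b)$ has $|\mathbb EG-\mathrm{val}(a,b)|\le1/(4K)$. This is possible because $|G|\le\Lambda$. A sampled game involves at most $D=m+m^2(K+1)$ unknowns, namely the $a_s$ and $p_{s,y,j}$ of its groups and cells.

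Let $\eta=1/\mathrm{poly}(K)$ be sufficiently small, and put
$$d=\Big\lfloor\frac{\log N}{70D}\Big\rfloor\ge\eta^{-3},\qquad n=\Big\lceil\frac{8000N}{\eta^4d}\Big\rceil.$$
Four batches of $\mathrm{Poi}(n)$ samples provide two Poisson counts for every $a_s$ and every $p_{s,y,j}$, all independent.

One *trial* proceeds as follows.

1. Draw $m$ groups from $a$, using fresh samples, and $m$ labels from $b$.
2. Apply Lemma 3 to each distinct unknown $u$ involved, obtaining $(\xi_u,\tilde u)$.
3. Set $\tilde w_{s,y,j}=\tilde p_{s,y,j}/(\tilde a_sb_y)$, or $0$ if $\tilde a_s=0$.
4. Solve the sampled game with these weights within $1/(4K)$, obtaining $\tilde G\in[-\Lambda,\Lambda]$.
5. Return $Z=\tilde G\prod_u\xi_u$.

Our estimate is the average of $R=\lceil N^{1/5}\rceil$ trials.

**Independence.** Some group is drawn twice with probability at most $(Rm)^2\|a\|_2^2=O(m^2N^{-1/10})$. Otherwise the trials use disjoint sets of counts. Up to this probability, we may therefore analyze the process in which every trial has fresh counts. Its outputs are i.i.d.

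**Bias.** Given the drawn groups and labels, the mean of $Z$ is $\int\tilde G\,d\bigotimes_u\kappa_u$. By Lemma 3,
$$\Big\|\bigotimes_u\kappa_u-\bigotimes_u\pi_u\Big\|\le(1+\eta)^D-1\le2D\eta.$$
Except with probability $2m\sqrt\eta$, all drawn groups have $a_s\ge\sqrt\eta/S$, and hence $a_sb_y\ge\sqrt\eta/(2N)$. On the support of $\bigotimes_u\pi_u$ we then have
$$|\tilde a_s-a_s|\le2\sqrt\eta\,a_s,\qquad\frac{|\tilde p_{s,y,j}-p_{s,y,j}|}{a_sb_y}\le\eta w_{s,y,j}+2\sqrt\eta.$$
Thus $|\tilde w_{s,y,j}-w_{s,y,j}|=O(\sqrt\eta)(1+w_{s,y,j})$. The sum $\sum_jw_{s,y,j}$ has mean $1$ over a random cell, so (P3) gives
$$|\mathbb EZ-\mathbb EG|\le\frac1{4K}+O\big(\Lambda D\eta+\Lambda m\sqrt\eta+K^3\sqrt\eta\big)\le\frac1{2K}.$$

**Variance.** We have $\mathbb EZ^2\le\Lambda^2e^{7dD}\le\Lambda^2N^{1/10}$. The average has variance at most $\Lambda^2N^{-1/10}$, so it is within $1/K$ of $\mathbb EZ$ with probability $0.99$.

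The estimate is thus within $2/K$ of $\mathrm{val}(a,b)$ with probability at least $0.9$, and Lemma 1 applies. Aborting if the four batches exceed $40n$ samples costs probability at most $0.1$. The total number of samples is $\mathrm{poly}(K)N/\log N$. ∎

### D.3 Proof of the Lower Bound in Theorem 4

The next lemma is a version of the construction of Wu and Yang [21].

**Lemma 4.** *For $\eta\in(0,1/2]$ there is $c>0$ such that, for large $N_0$, no test with at most $cN_0/\log N_0$ samples from a distribution $\mu$ on $[N_0]$ distinguishes the following cases with probability $0.6$:*

- *Spread: at least $(1-\eta)N_0$ coordinates have $\mu_i\ge(1-\eta)/N_0$.*
- *Sparse: at most $\eta N_0$ coordinates are nonzero.*

*Proof.* Let $d=\lceil2\log_2N_0\rceil$ and $L=1+48d^2/\eta^2$. Let $g$ be a best degree-$d$ approximation to $1/x$ on $[1,L]$, with error $\mathcal E\le1/2$. Then $|g|\le3/2$, so the Markov brothers' inequality gives $|g'|\le\eta^2/16$. Comparing $x=1$ with $x=4/\eta$ yields $2\mathcal E\ge1-\eta/2$.

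Take $\nu,\nu'$ from Fact 2 for the function $1/x$. Let $U$ have law $d\nu/x$ on $[1,L]$, with the remaining mass at $0$. Define $U'$ from $\nu'$ in the same way. Both have mean $1$ and variance at most $L$, and their moments agree up to order $d$. Moreover, $\Pr[U\ge1]\ge1-\eta/2$ and $\Pr[U'>0]\le\eta/2$.

The sum of $N_0$ independent copies of either variable is $(1+o(1))N_0$ in probability. After normalization, the copies of $U$ give a spread distribution and those of $U'$ a sparse one, with probability $1-o(1)$.

Let $n=\lfloor cN_0/\log N_0\rfloor$. Independent counts $\mathrm{Poi}(2nU_i/N_0)$ supply $n$ samples with probability $1-o(1)$. Expand the Poisson probabilities in power series and cancel the matched moments. The two laws of one count are then at $\ell_1$ distance at most
$$\sum_{i>d}\frac{(4nL/N_0)^i}{i!}\le2^{-d}$$
when $c$ is small. So the two joint laws are at distance at most $1/N_0$. ∎

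Now take four blocks of $\lfloor S/2\rfloor\times\lfloor C/2\rfloor$ cells, arranged two by two, each of mass $1/4$. Each block has $N_0\ge N/9$ cells. Distribute the lower right block according to $\mu$, and the others according to the uniform distribution $\mathsf u$. Let the loss be $1$ everywhere. A sample from $\mathcal P$ can be simulated with at most one sample from $\mu$.

Suppose $\|k\otimes r-p\|_1=\delta$. Let $k^1,k^2,r^1,r^2$ be the restrictions of $k,r$ to the blocks, and write $|\cdot|$ for total mass. The three uniform blocks show that $|k^1||r^1|$ is within $\delta$ of $1/4$. They also show that $|r^1|k^2$ and $|k^1|r^2$ are each within $\delta$ of one quarter of a uniform vector. Hence
$$\big\|\tfrac14k^2\otimes r^2-\tfrac1{16}\mathsf u\big\|_1\le3\delta.$$
Together with $\|k^2\otimes r^2-\mu/4\|_1\le\delta$, this gives $\|\mu-\mathsf u\|_1\le52\delta$.

Let $3\rho$ be the infimum of $D_f$ over pairs at $\ell_1$ distance at least $1/52$. It is positive, by data processing to two points and compactness. Apply Lemma 4 with $\eta=\rho\le1/3$.

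- If $\mu$ is spread, then $\|\mu-\mathsf u\|_1\le4\eta$. The uniform distribution on the four blocks is feasible, so $V(\rho)=1$.
- If $\mu$ is sparse, then $\|\mu-\mathsf u\|_1\ge1$. Every fair distribution has divergence at least $3\rho$, so $V(2\rho)=-\infty$.

A $\rho$-tight certificate distinguishes the two cases. ∎

*Remark.* For Hellinger, the bound persists when feasibility is promised. Mix $\mathcal P$ equally with a point $z_0$ of loss $0$ in a new group and a new label. Use radius $\rho'=1-(1-\rho)/\sqrt2$, at which the point mass at $z_0$ is feasible. The spread case has $V(\rho')=1$. In the sparse case, every fair $\mathcal Q$ has $1-D_f\le(1-3\rho+\sqrt{\mathcal Q(z_0)})/\sqrt2$. So $V(\rho'+\varepsilon)\le1-\rho^2$ for $\varepsilon<\rho^2$.

## E Proofs for Unbounded Divergences

### E.1 A Common Construction

Let $\Phi(w)=wf(1/w)+(1-w)f(0)$. This is the divergence of $\mathcal P$ conditioned on an event of mass $w$. The quantity $\Phi(w)-f(0)$ is the slope of the chord of $f$ over $[0,1/w]$. Since $f$ is not affine near $1$, $\Phi$ is strictly decreasing on $(0,1]$.

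We start from a table of cell masses with total at most $1/2$. The loss is $1$ on a rectangle of its cells and $0$ elsewhere. We add one group and one label, and put the remaining mass on their common cell, with loss $0$. That cell alone is feasible at every radius at least $\Phi(1/2)$. Call a rectangle *full* if all its cells have positive mass.

**Lemma 5.** *For $0<w_0<w_1\le1/2$ there is $\varepsilon>0$ with the following property, under either kind of shifting. If every full rectangle of cells with loss $1$ has mass at most $w_0$, then $V(\Phi(w_1)+\varepsilon)\le1-2\varepsilon$. If in addition the whole original table has loss $1$, this value is $0$.*

*Proof.* A fair $\mathcal Q$ at finite divergence is supported on a full rectangle. Its loss is the $\mathcal Q$-mass of the intersection of that rectangle with the rectangle of loss $1$. This intersection has $\mathcal P$-mass at most $w_0$. If the loss exceeds $1-2\varepsilon>w_0$, data processing gives
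$$D_f(\mathcal Q\|\mathcal P)\ge D_f\big(\mathrm{Ber}(1-2\varepsilon)\,\|\,\mathrm{Ber}(w_0)\big).$$
As $\varepsilon\to0$, the right side tends to $\Phi(w_0)>\Phi(w_1)$. This proves the first claim.

A full rectangle is either the added cell or lies inside the original table. So under the additional hypothesis the loss is $0$ or $1$, which proves the second claim. ∎

### E.2 Proof of Theorem 5

**(i)** Apply Fact 3 with an exponent smaller than that of Assumption 1, and let $B=\lceil(d+1)^2/(\beta-\alpha)\rceil$.

The groups are the elements of $\Pi$, with weights $a_s=1/|\Pi|$. The labels are the elements of $\Pi$, with weights $b_y=B/|\Pi|$, and the tuples in $\mathcal T$, with weights $b_y=1/|\mathcal T|$. Cell $(s,y)$ has mass $0$ if $y=s$ or if $y$ is a tuple containing $s$. Otherwise its mass is $a_sb_y/(2B+2)$. The whole table has loss $1$.

If the instance is satisfiable, take the groups outside the good half of $\Pi$ and all labels compatible with them. This full rectangle has mass at least
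$$w_1=\frac{B/4+\beta/2}{2B+2}.$$
Conditioned on it, $\mathcal P$ is fair. So $V(\Phi(w_1))=1$.

If the instance is unsatisfiable, consider a full rectangle using a $1/2+\delta$ fraction of the groups. Since each coordinate of a tuple is uniform, at most an $\alpha+d|\delta|$ fraction of the tuples avoid these groups. So $2B+2$ times the mass of the rectangle is at most
$$\Big(\frac12+\delta\Big)\Big(B\Big(\frac12-\delta\Big)+\alpha+d|\delta|\Big)\le\frac B4+\frac\alpha2+(d+1)|\delta|-B\delta^2\le\frac B4+\frac{\alpha+\beta}4.$$
The mass is thus at most a constant $w_0<w_1$. Lemma 5 gives $V(\Phi(w_1)+\varepsilon)=0$. A polynomial-time distinguisher would contradict Assumption 1.

**(ii)** Take the graph of Fact 4, with its two sides as groups and labels. Cells that are edges have mass $0$, and the others have mass $1/(2n^2)$.

Choose one of the $t$ matchings uniformly at random, and declare all vertices outside it inactive. Toss an independent fair coin for each of its edges. In the *first case*, the coin selects exactly one endpoint to be active. In the *second case*, it makes both endpoints active or neither. A cell has loss $1$ when its group and its label are both active. With probability $1-o(1)$, each side has $(c/2+o(1))n$ active vertices.

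In the first case the active rectangle is full, because the matching is induced. Its mass is $c^2/8+o(1)\ge w_1:=c^2/10$, so $V(\Phi(w_1))=1$.

In the second case, a full subrectangle of the active rectangle contains at most one endpoint of each active edge. Its mass is at most $c^2/32+o(1)\le w_0:=c^2/20$. By Lemma 5, an $\varepsilon$-tight certificate distinguishes the two cases.

Fix the random bits of a certifier making $q$ queries. It can be simulated by a binary decision tree of depth $2q$ that reads vertex states. The whole tree mentions fewer than $4^q$ vertices, which span fewer than $16^q$ edges. Unless the chosen matching contains one of these edges, the states of these vertices have the same law in both cases. The distinguishing advantage is therefore at most $16^q/t$, and $q=\Omega(\log t)=\Omega(\log N/\log\log N)$. ∎

### E.3 Proof of Theorem 6

**(i)** Set aside the added group and label, and leave some groups with mass $0$. At the cost of constants, we may then use an $S\times C$ table with $C$ dividing $S$. Mark one cell in each group so that each label is marked $S/C$ times.

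Let $T=T_f(cC)$ and let $\mu$ be a distribution on $[S]$. Unmarked cells have mass $1/(4SC)$, and the marked cell of group $s$ has mass $4\mu_s/(CT)$. The whole table has loss $1$. Assume $C\ge128$, and use Lemma 4 with $\eta=1/8$.

If $\mu$ is spread, let $\mathcal Q$ be uniform on the cells of the $S_1\ge7S/8$ groups with $\mu_s\ge7/(8S)$. This distribution is fair. On their unmarked cells its density is $1/w$, where $w=S_1/(4S)\ge7/32$. On their marked cells its density is $T/(4S_1\mu_s)\le T$, and these cells have total $\mathcal Q$-mass $1/C$. By convexity, $f(t)\le f(0)+cCt$ on $[0,T]$. Therefore
$$D_f(\mathcal Q\|\mathcal P)\le\Phi(7/32)+f(0)/C+c\le\Phi(1/6)$$
for small $c$ and large $C$. So $V(\Phi(1/6))=1$.

If $\mu$ is sparse, a full rectangle with a $\beta$ fraction of the labels has at most a $1-\beta+1/8$ fraction of the groups. Its mass is at most
$$\tfrac14\beta\big(1-\beta+\tfrac18\big)+\tfrac4C\le\tfrac18.$$
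Lemma 5 gives $V(\Phi(1/6)+\varepsilon)=0$.

Simulating $n$ samples from $\mathcal P$ takes $4n/(CT)$ samples from $\mu$ on average, and at most $80n/(CT)$ with probability $0.95$. Lemma 4 now gives $n=\Omega(SCT/\log S)$.

**(ii)** Round the loss up, by at most $\varepsilon/2$, to one of $L=O(1/\varepsilon)$ levels. By data processing, the problem depends only on the distribution of the *atoms* $i=(s,y,\text{level})$. Let $\eta$ be small in terms of $f,\rho,\varepsilon$. Below, $o(1)$ tends to $0$ with $\eta$, uniformly in $S$, $C$ and the distributions.

*Stability.* Suppose that $D_f(\mathcal Q\|\mathcal P)\le\rho+1$ and that $\|\mathcal P-\mathcal P'\|_1,\|\mathcal Q-\mathcal Q'\|_1\le\eta$. Suppose also that on the support of $\mathcal Q'$ we have $q'_i\le(1+\eta)q_i$ and $p'_i/p_i\in[(1+\eta)^{-1},1+\eta]$. We claim that
$$D_f(\mathcal Q'\|\mathcal P')\le D_f(\mathcal Q\|\mathcal P)+o(1).\tag{6}$$
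Let $t=q_i/p_i$ and $t'=q'_i/p'_i$, with $t'=0$ off the support of $\mathcal Q'$. Then $t'\le(1+3\eta)t$ and $\mathbb E_{\mathcal P}(t-t')_+\le2\eta$. The function $g(u)=f(0)-f(\min\{u,1\})$ is continuous, concave and nondecreasing, with $g(0)=0$. Convexity and the doubling condition give
$$f(t')\le f(t)+3\eta c_f(1+f(t))+g\big((t-t')_+\big).$$
By Jensen's inequality, $\mathbb E_{\mathcal P}f(t')\le D_f(\mathcal Q\|\mathcal P)+o(1)$. Finally, $\mathbb E_{\mathcal P'}f(t')\le(1+\eta)\mathbb E_{\mathcal P}f(t')+\eta f(0)$, which proves (6).

*Removing rare atoms.* Let $\mathcal Q$ be fair with $D_f(\mathcal Q\|\mathcal P)\le\rho$, and let $T=T_f((1+\rho)C/\eta^3)$. Call an atom *inflated* if $q_i>Tp_i$. Since $f(t)/t$ is nondecreasing on $[1,\infty)$, the inflated atoms have $\mathcal Q$-mass at most $\eta^3/C$. Call a cell *spoiled* if inflated atoms carry more than an $\eta$ fraction of its $\mathcal Q$-mass. The spoiled cells have $\mathcal Q$-mass at most $\eta^2/C$.

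Delete the labels with $r_y<\eta/C$, the groups with $k_s<\eta/S$, and the groups that have a spoiled cell in a remaining label. Each of these three deletions removes mass at most $\eta$. In each remaining cell, delete the inflated atoms and the atoms carrying less than an $\eta/L$ fraction of its mass. Rescale the other atoms to restore the mass of the cell, and then normalize.

The result $\mathcal Q'$ is fair and satisfies $\mathcal Q'\le(1+O(\eta))\mathcal Q$, so $\|\mathcal Q-\mathcal Q'\|_1=O(\eta)$. Every atom in its support has
$$p_i\ge q_i/T\ge p_*:=\frac{\eta^3}{LNT}.$$

*The certificate.* Draw $O(\log(LN)/(\eta^2p_*))$ samples. By Chernoff bounds and the usual $\ell_1$ bound, the empirical distribution $\hat{\mathcal P}$ has the following properties with probability $2/3$:

- $\|\hat{\mathcal P}-\mathcal P\|_1\le\eta$.
- Every atom with $p_i\ge p_*/4$ is estimated within a factor $1+\eta$.
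- Every other atom has $\hat p_i<p_*/2$.

Let $\hat V$ be the supremum of the rounded loss over fair $\mathcal Q$ that are supported on $\{i:\hat p_i\ge p_*/2\}$ and satisfy $D_f(\mathcal Q\|\hat{\mathcal P})\le\rho+\varepsilon/2$.

By (6), applied with $O(\eta)$ in place of $\eta$, each $\mathcal Q'$ constructed above is feasible for $\hat V$. So $\hat V\ge V(\rho)-O(\eta)$. By (6) with the roles of $\mathcal P$ and $\hat{\mathcal P}$ exchanged, each distribution feasible for $\hat V$ has $D_f(\mathcal Q\|\mathcal P)\le\rho+\varepsilon$. So $\hat V\le V(\rho+\varepsilon)+\varepsilon/2$. Hence $\hat V+\varepsilon/2$ is an $\varepsilon$-tight certificate, obtained from $O(NT\log N)$ samples. ∎
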